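\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\avg}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}

\title{An Exact Sample-Size Law for Trained Equivariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariance to a finite group $H$ is often said to be worth $|H|$ times more data. The theoretical support for this rule comes from upper bounds and from linear and kernel models. In this paper, we prove it as an identity for deep networks that learn their features. A group convolutional network trained by gradient descent on $m$ samples has the same limiting training and test error as a fully connected network of equal width trained on $m|H|$ independent samples. Augmenting the $m$ samples gives the same limit as well. The result holds for every depth, every fixed number of steps and every invariant task of fixed dimension embedded in Gaussian noise, when the sample size is proportional to the input dimension and the width grows at any rate. The group enters only through its order. For polynomial activations, we also give a non-asymptotic version that assumes no relation between width, dimension, sample size and step sizes. Both results come from one inequality, which compares Gaussian arrays with and without shared entries.
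\end{abstract}

\section{Introduction}

A network that is invariant under a finite group $H$ learns from each example what it would learn from the whole orbit of that example. This suggests that $m$ examples should do the work of $m|H|$. The suggestion is far from a proof. The points of an orbit are functions of one another, and they share one label and one realization of the label noise. The model changes too: at a fixed width, the equivariant network has $|H|$ times fewer parameters than a fully connected one.

Behboodi, Cesa and Cohen \cite{BCC22} asked how the choice of $H$ and of its irreducible representations (irreps) affects generalization at a fixed width. They proved a PAC-Bayesian bound, and they observed generalization errors roughly proportional to $1/\sqrt{|H|}$, as the rule above would predict. An upper bound cannot establish such a rule. Moreover, a norm-based bound involves the trained weights, whose dependence on $H$ and $m$ is unknown. Exact gains have been computed for linear and kernel methods, where the estimator has a closed form. A deep network that learns its features has no such form. We show that the gain can nevertheless be identified, without computing either of the two learning curves.

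\paragraph{Contributions}
We compare three ways of training a network of a given depth and width on an invariant task:
\begin{itemize}
\item[(E)] an $H$-equivariant network, on $m$ samples;
\item[(A)] a fully connected network, on the same $m$ samples augmented by $H$;
\item[(F)] a fully connected network, on $m|H|$ independent samples.
\end{itemize}
Theorem~\ref{thm:main} shows that the three schemes have the same training and test errors in a high-dimensional limit with feature learning. The condition on the input is that its irreps occur in the same proportions as in the regular representation. For permutation actions this condition is also necessary (Section~\ref{sec:example}). Theorem~\ref{thm:poly} treats polynomial activations at finite size and in every scaling. It bounds the differences between the schemes by a constant times the run-to-run fluctuation of an experiment with no symmetry. To the best of our knowledge, these are the first results that identify the exact sample gain of equivariance for deep networks outside the kernel regime.

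\section{Related Works}

\textbf{Equivariant networks and generalization.}
Group convolutional networks were introduced in \cite{CW16}. Upper bounds that improve with the group were obtained from robustness \cite{SGSR17}, PAC-Bayesian analysis \cite{BCC22} and Rademacher complexity \cite{BC24}. The gain for linear least squares is computed in \cite{EZ21}. For kernel methods, invariance multiplies the effective sample size by the order of the group \cite{BVB21,TJ23}. The closest result to ours is \cite{MMM21}, which proves a gain of this kind in high dimension for invariant kernels and random features. It allows some groups that grow with the dimension, but its features are not trained. The exchange rate between symmetry and data is studied empirically in \cite{Adl26}.

Schemes (E) and (A) are known to agree, on a fixed data set, in the tangent kernel limit \cite{MKG25} and in the shallow mean-field limit \cite{MF24}. Their dynamics at finite width are compared in \cite{NOF25}. Augmented logistic regression in high dimension is analyzed in \cite{MHA25}. Our main concern is the comparison with scheme (F).

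\textbf{Training dynamics in high dimension.}
Limits of training over a bounded time are known for infinite width and fixed data \cite{YH21}, and for fixed width and proportionally growing data \cite{CCM21,HI25}. We let width and data grow together. Our proofs use the orthogonal basis of graph polynomials of Janson \cite{Jan94}. Jones and Pesenti \cite{JP25} showed how matrix multiplication and entrywise products act on this basis, and Supplementary~\ref{app:tame} adapts their calculus to arrays with several indices. The passage from polynomials to other nonlinearities follows an idea of \cite{BLM15}. The new ingredient is Lemma~\ref{lem:compare}. It is related to low-degree bounds for correlated random graphs \cite{DDL25}. The phenomenon itself resembles the large-$N$ orbifold equivalence of gauge theory \cite{BJ98}, in which a projection by the regular representation leaves the leading Feynman diagrams unchanged.

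\section{Background}

\subsection{Preliminaries and notation}

Let $H$ be a finite group with an orthogonal representation $\rho_0$ on the input space $\R^d$, and put $M=m|H|$. The task consists of a signal of fixed dimension and Gaussian noise. The signal space $\R^k$ is a sum of copies of the regular representation. Every finite-dimensional representation embeds in such a space. Let $\nu$ be any law on $\R^k\times\R$ with finite second moments that is invariant under the maps $(s,y)\mapsto(hs,y)$. Let $U\in\R^{k\times d}$ be any equivariant matrix with orthonormal rows. A sample is a pair $(x,y)$ with
\begin{equation}\label{eq:data}
x=U^\top s+(I-U^\top U)x',\qquad (s,y)\sim\nu,\qquad x'\sim N(0,I_d),
\end{equation}
where $x'$ is independent of $(s,y)$. Invariant multi-index models and invariant mixtures of isotropic Gaussians are of this form, with any label noise.

We call $\rho_0$ \emph{asymptotically regular} if
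\begin{equation}\label{eq:regular}
\Tr\rho_0(h)/d\to0\quad\text{as }d\to\infty,\qquad\text{for every }h\ne1.
\end{equation}
Write $m_{0,\psi}$ for the multiplicity of a real irrep $\psi$ in $\rho_0$, and $c_\psi\in\{1,2,4\}$ for the dimension of its commutant. By orthogonality of characters, \eqref{eq:regular} is equivalent to $m_{0,\psi}/d\to\dim_\psi/(c_\psi|H|)$ for all $\psi$. Quarter turns and reflections of a square image satisfy it, since they fix $O(\sqrt d)$ of the $d$ pixels.

\subsection{Equivariant neural networks}

\textbf{Example.}
Let $H=\mathrm C_2$ exchange the two halves of every layer. An equivariant weight matrix, and the matrix whose rows are the augmented inputs, have the forms
\[
\begin{pmatrix}W_a&W_b\\W_b&W_a\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}X_a&X_b\\X_b&X_a\end{pmatrix}.
\]
Weight sharing and augmentation are thus the same operation on a random matrix. Both identify entries that lie in different rows \emph{and} different columns. This is the property on which our comparison rests.

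\textbf{General Model.}
The network has $L$ hidden layers of width $n$, a multiple of $|H|$:
\[
z_1=W_1x+b_1,\qquad z_l=W_l\,\sigma(z_{l-1})+b_l\quad(2\le l\le L),\qquad f(x)=\tfrac1n\,a^\top\sigma(z_L).
\]
It is initialized with
\[
W_1=A_1/\sqrt d+\vartheta\,\Theta U,\qquad W_l=A_l/\sqrt n,\qquad b_l=\kappa\,\xi_l^0,
\]
where $A_l$, $\Theta\in\R^{n\times k}$, $a$ and $\xi_l^0$ have standard Gaussian entries. The constant $\vartheta\ge0$ is the initial overlap with the signal, and $\vartheta=0$ gives the isotropic initialization. The constant $\kappa\ge0$ is a noise level for the biases. We assume that $\sigma$ has a bounded continuous derivative, or that $\sigma$ is the ReLU and $\kappa>0$. We assume that the training loss $\ell(f,y)$ has a bounded continuous derivative $r=\partial_f\ell(f,y)$, as the logistic and Huber losses do.

Backpropagation computes $\delta_L=r\,\sigma'(z_L)\odot a$ and $\delta_l=\sigma'(z_l)\odot W_{l+1}^\top\delta_{l+1}$. With $\hat\E$ the average over the training set, step $t$ makes the changes
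\begin{equation}\label{eq:gd}
\begin{aligned}
\Delta W_1&=-\eta\,\hat\E[\delta_1x^\top],&\qquad
\Delta W_l&=-\tfrac\eta n\,\hat\E[\delta_l\,\sigma(z_{l-1})^\top]\quad(l\ge2),\\
\Delta a&=-\eta\,\hat\E[r\,\sigma(z_L)],&
\Delta b_l&=-\eta\,\hat\E[\delta_l]+\kappa\,\xi_l^t,
\end{aligned}
\end{equation}
where the $\xi^t_l$ are fresh standard Gaussian vectors. This is gradient descent with the width scaling of \cite{YH21}, which is designed so that the features of every layer move by an amount of order one.

In schemes (A) and (F), all these Gaussian entries are independent. Scheme (A) trains on the $M$ pairs $(\rho_0(h)x_i,y_i)$, and scheme (F) on $M$ independent samples.

In scheme (E), each hidden layer consists of $n/|H|$ copies of the regular representation, as in the experiments of \cite{BCC22}. The matrices $W_l$ are equivariant, and $a$ and $b_l$ are invariant. For each of $A_l,\Theta,a,\xi^t_l$, one row per orbit of neurons is drawn with independent entries, and equivariance determines the other rows. The update \eqref{eq:gd} is computed on the $m$ samples and projected orthogonally onto the equivariant parameters. This is gradient descent on the filters, with the step sizes divided by $|H|$.

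\section{Sample-size law}

For a bounded continuous function $\chi:\R^2\to\R$, such as a ramp loss, the test and training losses after $t$ steps are
\[
\cL_t=\E_{(x,y)}\,\chi(f_t(x),y),\qquad \hat\cL_t=\hat\E\,\chi(f_t(x),y).
\]

\begin{theorem}[Equivariance Is Worth $|H|$ Times the Data]\label{thm:main}
Fix $H$, $\nu$, $L$, $\sigma$, $\ell$, $\eta$, $\vartheta$, $\kappa$ and $t$. Let $d,n,m\to\infty$ with
\[
m|H|/d\to\alpha\in(0,\infty),
\]
where $n$ grows at any rate and $\rho_0$ is asymptotically regular. There are probability laws $\pi_{t,\alpha}$ and $\hat\pi_{t,\alpha}$ on $\R^2$ such that, in each of the schemes \textup{(E)}, \textup{(A)} and \textup{(F)}, and for every bounded continuous $\chi$,
\[
\cL_t\to\int\chi\,d\pi_{t,\alpha},\qquad \hat\cL_t\to\int\chi\,d\hat\pi_{t,\alpha}\qquad\text{in probability}.
\]
For a given $\alpha$, these laws do not depend on the scheme, on $H$, $\rho_0$ or $U$, or on the growth of $n$.
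\end{theorem}

In particular, the margin losses $\mathbb P(yf_t(x)\le\gamma)$ have a common limit for all but countably many $\gamma$.

The second result needs no limit and no scaling. Let $H$ be a subgroup of a finite group $G$ that permutes the input coordinates freely. Let $x\sim N(0,I_d)$, and let $y$ be $f^*(x)$ plus independent Gaussian noise. The teacher $f^*$ is a $G$-convolutional network of the above form with independent centered Gaussian filters. Teacher and student have polynomial activations, $\vartheta=0$, and the square loss is used for training and evaluation. The width and initial variance of each layer, the noise levels and the step size of each layer at each step are arbitrary. They may depend on $d$ and $M$ in any way.

\begin{theorem}[Non-Asymptotic Law in Every Scaling]\label{thm:poly}
Let $R_{\rm E},R_{\rm A},R_{\rm F}$ be the test losses of the three schemes after $t$ steps. Let $R_0$ be the test loss of scheme \textup{(F)} when the weights of the teacher are also drawn without sharing. Then
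\[
\E\,(R_S-\E R_0)^2\le C\,|G|^C\,\Var(R_0)\qquad\text{for }S\in\{{\rm E},{\rm A},{\rm F}\},
\]
where $C$ depends only on $t$, the two depths and the degrees of the activations. The same holds for the training losses.
\end{theorem}

So for a fixed group and number of steps, the law holds in any regime in which $\Var(R_0)\to0$. The sample size may be any power of $d$, and the target need not be low-dimensional.

The proofs have three steps. First, we write all the schemes as one computation, applied to Gaussian arrays with different patterns of repeated entries (Section~\ref{sec:tied}). Second, we show that a symmetric polynomial that is small without repetitions is also small with them (Section~\ref{sec:compare}). Third, we approximate the whole training run by such polynomials (Section~\ref{sec:tame}).

\subsection{Weight Sharing and Augmentation as Tied Laws}\label{sec:tied}

\begin{lemma}\label{lem:projection}
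Scheme \textup{(E)} coincides with the unconstrained update \eqref{eq:gd} on the augmented data, run with the initialization and bias noise of scheme \textup{(E)}.
\end{lemma}
\begin{proof}
This observation is standard, see \cite{NOF25}. At equivariant parameters, replacing $x$ by $\rho_0(h)x$ leaves $r$ unchanged and acts by $h$ on every $z_l$ and $\delta_l$. So the update from the transformed sample is the image under $h$ of the update from the original sample. Averaging over $h$ is the orthogonal projection onto the equivariant parameters. Induction on the steps finishes the proof.
\end{proof}

Consider finitely many index sets $I_\tau$ of sizes $N_\tau$. We call $\tau$ a \emph{type}. In our applications there is one type for the input coordinates, one for each hidden layer and one for each set of samples. An \emph{array} $u[\bi]$ has zero or more indices, of distinct types. We write $\avg{u}_{\bp}$ for its average over the indices $\bp$, $\avg u$ for its average over all indices, and $\norm u=\avg{u^2}^{1/2}$. Matrix norms carry the subscript $2$ or $F$. The \emph{sources} are a finite list of random arrays with one or two indices each.

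\begin{definition}[Tied law]
Partition each $I_\tau$ into \emph{blocks} of size at most $K$. A law of the sources is \emph{$K$-tied} if their entries fall into classes with the following properties.
\begin{enumerate}
\item The entries in a class are equal, and different classes are independent standard Gaussians.
\item Two distinct entries in a class have indices of the same types. For each of these types, their indices are \emph{different} elements of one block.
\end{enumerate}
We write $\E_0$ for expectation under the law in which all entries are independent.
\end{definition}

The entries of a class may come from different sources. If a group acts freely on the index sets, with its orbits as blocks, then a rule such as $A[hj,hp]=A[j,p]$ or $a[hj]=a[j]$ gives a tied law.

\subsection{A Comparison Inequality}\label{sec:compare}

An array of polynomials in the sources is \emph{symmetric} if relabeling the index sets by arbitrary permutations relabels its entries in the same way. A symmetric array without indices is an invariant polynomial.

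\begin{lemma}[Comparison]\label{lem:compare}
Let $u$ be a symmetric polynomial array of degree at most $D$. For every $K$-tied law, all sizes $N_\tau$ and every $\bi$,
\[
\E\,u[\bi]^2\le C\,K^{4D}\,\E_0\,u[\bi]^2,
\]
where $C$ depends only on $D$ and the list of sources.
\end{lemma}

A law with ties is singular with respect to the independent law, and the lemma does not follow from a change of measure. Symmetry is essential: it forces the coefficients of $u$ to be spread over so many monomials that the tied ones have little weight. The proof is in Supplementary~\ref{app:compare}. Theorem~\ref{thm:poly} follows by applying the lemma to the loss minus its mean.

\subsection{From Polynomials to General Activations}\label{sec:tame}

Now let every $N_\tau$ tend to infinity with $K$ fixed, and consider the tied laws of the three schemes. In Supplementary~\ref{app:tame} we define a linear space $\cP$ of symmetric polynomial arrays, each given by one formula for all sizes. Its only members without indices are the constants.

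\begin{definition}[Tame array]
A random array $u$, defined in each scheme, is \emph{tame} if for every $\epsilon>0$ there is one $P\in\cP$ such that $\mathbb P(\norm{u-P}>\epsilon)\to0$ in all three schemes.
\end{definition}

A tame array without indices therefore converges in probability to the same constant in all three schemes.

\begin{lemma}[Closure]\label{lem:closure}
The sources are tame, and tame arrays have norms that are bounded in probability. The following operations preserve tameness.
\begin{enumerate}
\item[(a)] Adding an index on which the array does not depend, or averaging over an index.
\item[(b)] The product $\avg{u[\bi,\bp]\,v[\bp,\bj]}_{\bp}$, where $\bi,\bj,\bp$ have disjoint types and may be empty.
\item[(c)] Applying entrywise a continuous $F:\R^q\to\R$ with $|F(w)|\le C(1+|w|)$ to $q$ arrays.
\item[(d)] The multiplication $N_\tau^{-1/2}\sum_{p\in I_\tau}A[i,p]\,u[p,\bj]$ by a source $A$, where the type $\tau'$ of $i$ does not occur in $\bj$ and $N_\tau/N_{\tau'}$ converges in $(0,\infty)$.
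\end{enumerate}
\end{lemma}

A step of training is a finite composition of these operations. This gives Theorem~\ref{thm:main}; the details are in Supplementary~\ref{app:main}.

\textbf{Remarks on the generalization error from the theory.}
The limits in Theorem~\ref{thm:main} depend on $m$ and $H$ only through $m|H|$. On a logarithmic sample axis, equivariance shifts the whole learning curve by $\log|H|$ and leaves its shape unchanged. Wherever the generalization error of the fully connected network is proportional to $m^{-1/2}$, that of the equivariant network is proportional to $(m|H|)^{-1/2}$ with the same constant. The training loss is matched as well, so the smaller number of parameters carries no further cost in this regime.

With $\vartheta=0$, a neuron has vanishing initial overlap with the signal, and one expects a bounded number of steps to find only its invariant directions. With $\vartheta>0$, every irrep of the signal takes part from the start. An overlap of order one also arises from an isotropic initialization when the signal carries a fixed fraction of the input energy; the update \eqref{eq:gd} then corresponds to a whitened gradient.

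\textbf{Comparison to \cite{BCC22}.}
The bound of \cite{BCC22} holds for all distributions and all hidden representations. Our results need a model for the data, and in return they are two-sided and concern the actual errors of the trained network. The bound suggests that non-abelian groups may generalize better because their irreps are larger. Under the assumptions of Theorem~\ref{thm:main} there is no such effect. If a task is invariant under two groups of equal order, such as $\mathrm C_{2N}$ and $\mathrm D_N$, then both give the same errors. The experiments of \cite{BCC22} do show a difference between these groups, and a saturation in $|H|$, on low-frequency data. Such inputs violate \eqref{eq:regular}, since a small rotation acts on them almost as the identity.

\section{A Worked Example}\label{sec:example}

The following example shows that the limit really depends on $\alpha$, and what happens without \eqref{eq:regular}. Take $L=1$, $\sigma(z)=z$, $\vartheta=\kappa=0$, $\eta>0$ and the logistic loss. Let $y$ be a uniform sign and $s=yv_0$, where $v_0$ is an invariant unit vector. The space of invariant inputs has dimension $d_H=|H|^{-1}\sum_h\Tr\rho_0(h)$. Let $\Phi$ be the standard normal distribution function.

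\begin{proposition}
Let $d,n,m\to\infty$ with $M/d\to\alpha$ and $m/d_H\to\beta$, both in $(0,\infty)$. After one step, the classification error converges in probability to $\Phi(-\sqrt\beta)$ in schemes \textup{(E)} and \textup{(A)}, and to $\Phi(-\sqrt\alpha)$ in scheme \textup{(F)}.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:projection}, we may use the augmented data in scheme (E). At initialization, $|W_1^\top a|/n\to0$, $\norm{W_1}_2^2/n\to0$ and $|a|^2/n\to1$, and the data matrix has spectral norm $O(\sqrt M)$. Hence $\norm{r+y/2}\to0$, and $v=-2\hat\E[rx]$ satisfies $|v-\hat\E[yx]|\to0$. The step is $\Delta W_1=\frac\eta2av^\top$, $\Delta a=\frac\eta2W_1v$ and $\Delta b_1=o(1)\,a$. So $f_1(x)=\frac\eta2v^\top x+o(1)$ in mean square over $x$.

We have $\hat\E[yx]=U^\top v_0+v_\perp$. In (E) and (A), $v_\perp$ is an isotropic Gaussian on the invariant part of $\ker U$, with variance $1/m$ per coordinate. Thus $|v_\perp|^2\to1/\beta$. In (F), likewise, $|v_\perp|^2\to1/\alpha$. On a test sample, $y(U^\top v_0+v_\perp)^\top x$ has law $N(1,|v_\perp|^2)$.
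\end{proof}

Here equivariance multiplies the sample size by
\[
\frac d{d_H}=\frac{|H|}{1+\sum_{h\ne1}\Tr\rho_0(h)/d}.
\]
This factor stops growing when the added group elements barely move the input. For a permutation action the traces are nonnegative, so the factor tends to $|H|$ only if \eqref{eq:regular} holds.

\section{Conclusion}

We proved that equivariance to a finite group, augmentation by that group, and $|H|$ times more independent data are interchangeable for wide deep networks trained on high-dimensional inputs. The results have limitations. The number of steps is bounded, so they do not describe training to convergence. The group is fixed, the hidden representations are regular and the input noise is Gaussian. In Theorem~\ref{thm:poly} the constant grows very quickly with $t$, and the concentration of $R_0$ must be checked in the scaling of interest. Training times and groups that grow with the dimension remain open.

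\appendix
\section*{Supplementary Material}

\section{Proofs of Lemma \ref{lem:compare} and Theorem \ref{thm:poly}}\label{app:compare}

\subsection{Diagrams}

Let $\He_j$ be the monic Hermite polynomials. They are orthogonal under the standard Gaussian law, with $\E\He_j^2=j!$, and they satisfy $w\He_j(w)=\He_{j+1}(w)+j\He_{j-1}(w)$.

A \emph{diagram} $\Gamma$ has a finite set of typed vertices. Some of them, of distinct types, are \emph{roots}, and the others are \emph{free}. An \emph{edge} is a source together with one or two vertices whose types match its indices. The diagram has a finite set of distinct edges $e$, with multiplicities $\mu_e\ge1$. Every free vertex must meet an edge. Isomorphisms preserve roots, types, sources and multiplicities.

A \emph{labeling} $\phi$ maps the vertices injectively to indices of their types. It turns each edge $e$ into an entry $\phi(e)$ of a source. Write $N_v$ for the size of the type of $v$, and put $N_\Gamma=\prod_{v\text{ free}}N_v$. Define
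\[
Z_\Gamma[\bi]=N_\Gamma^{-1/2}\sum_{\phi:\ \text{roots}\,\mapsto\,\bi}\ \prod_e\He_{\mu_e}(\phi(e)).
\]

\begin{lemma}\label{lem:moment}
If $\Gamma$ has $V$ free vertices, then $\E Z_\Gamma[\bi]^2\le C_\Gamma K^{2V}$ under every $K$-tied law.
\end{lemma}
\begin{proof}
Expand the square as a sum over labelings $\phi,\phi'$ of two copies of $\Gamma$. By H\"older's inequality, each term has expectation bounded by a constant depending on $\Gamma$.

Suppose that some block contains the label of exactly one of the $2V$ free vertices, say $v$ in the first copy, and no root label. Let $e$ be an edge at $v$. Any other edge whose entry is in the class of $\phi(e)$ has an index in that block, so it is an edge at $v$ in the first copy. By injectivity, its entry differs from $\phi(e)$. But the two entries share the index $\phi(v)$, which the definition of a tied law forbids. Hence $\He_{\mu_e}(\phi(e))$ is independent of all other factors, and the term has expectation zero.

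In each remaining term, group the $2V$ free vertices by block. The number of possible groupings is bounded in terms of $\Gamma$. Every group either lies in the block of a root or has at least two members. For a given grouping, there are therefore at most $N_\Gamma$ ways to choose the blocks, and at most $K^{2V}$ ways to choose the labels within them.
\end{proof}

\subsection{Proof of Lemma \ref{lem:compare}}

Expand $u[\bi]$ in products of Hermite polynomials of the entries, regarded as distinct variables. The polynomial is invariant under all relabelings that fix $\bi$, so its coefficients are constant on the orbits of these relabelings. The sum over one orbit is a multiple of some $Z_\Gamma[\bi]$. Thus
\[
u[\bi]=\sum_\Gamma c_\Gamma Z_\Gamma[\bi]
\]
as polynomials. The sum is over non-isomorphic diagrams that have total multiplicity at most $D$ and admit a labeling. Such a diagram has at most $2D$ free vertices, so the number $J$ of terms is bounded independently of the sizes.

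Under $\E_0$ these $Z_\Gamma[\bi]$ are orthogonal. All terms in the expansion of $\E_0Z_\Gamma[\bi]^2$ are nonnegative, and those with $\phi=\phi'$ are at least $1/N_\Gamma$. When the free vertices are labeled one at a time, the vertex $v$ has at least $\max(1,N_v-2D)\ge N_v/(2D+1)$ choices. Hence $\E_0Z_\Gamma[\bi]^2\ge(2D+1)^{-2D}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moment} now give
\[
\E u[\bi]^2\le J\max_\Gamma C_\Gamma\;K^{4D}\sum_\Gamma c_\Gamma^2
\le J\max_\Gamma C_\Gamma\;K^{4D}(2D+1)^{2D}\,\E_0u[\bi]^2.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:poly}}

Take one type for the input coordinates, one for each hidden layer of the teacher and of the student, and one for the $M$ training points. The sources are the $M\times d$ matrix of inputs and the standardized weights, biases and noise variables of both networks and of the labels.

For arbitrary values of the sources, compute the labels with the teacher, run $t$ unconstrained steps, and let $R$ be the resulting test or training loss. This is a polynomial in the sources, of a degree bounded in terms of $t$, the depths and the degrees of the activations. It is invariant under relabelings of the neurons in each layer and of the samples. It is also invariant under relabelings of the input coordinates, because the test input is isotropic.

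Under the independent law, $R$ is $R_0$. Tying the teacher by $G$ gives $R_{\rm F}$. Index the training points by $H\times\{1,\dots,m\}$, and tie the inputs and the label noise by $H$ as well. The teacher is invariant, so the labels are then constant on orbits, and we obtain $R_{\rm A}$. Tying the student by $H$ in addition gives $R_{\rm E}$, by Lemma~\ref{lem:projection}. All actions are free, so the three laws are $|G|$-tied. Apply Lemma~\ref{lem:compare} to $u=R-\E_0R$. \qed

\section{Proof of Lemma \ref{lem:closure}}\label{app:tame}

Throughout this section, every $N_\tau$ tends to infinity and $K$ is fixed. An array $u$ is \emph{negligible} if $\E\norm u^2\to0$ under every sequence of $K$-tied laws. By Lemma~\ref{lem:moment}, $o(1)\,Z_\Gamma$ is negligible for every $\Gamma$.

\subsection{The Gaussian Limit of Diagrams}

A \emph{root edge} is an edge that meets only roots. A \emph{piece} of $\Gamma$ is a connected component of the graph on its free vertices, together with all edges that meet it. We regard a piece as a diagram with the same roots as $\Gamma$. A diagram is \emph{anchored} if each of its pieces has an edge that meets a root.

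For a given set of roots, let $\cP$ consist of the finite linear combinations of the arrays $Z_\Gamma$ with $\Gamma$ anchored, with coefficients that do not depend on the sizes. Every source is in $\cP$. With no roots, only the empty diagram is anchored, so $\cP$ consists of the constants.

Introduce independent centered Gaussians: one $\omega_e$ of variance $1$ for each possible root edge, and one $\omega_B$ of variance $|\mathrm{Aut}\,B|\prod_{e\in B}\mu_e!$ for each isomorphism class of pieces. Put
\[
Y_\Gamma=\prod_{e\text{ root edge of }\Gamma}\He_{\mu_e}(\omega_e)\ \cdot\ {:}\!\prod_{B\text{ piece of }\Gamma}\omega_B\,{:}\,.
\]
The colons denote the Wick product, which replaces each power $\omega_B^j$ by the monic orthogonal polynomial of degree $j$ for the law of $\omega_B$. We use Wick's formula \cite[Chapter~3]{Jan97}: the expectation of a product of Wick products is the sum, over all pairings of the variables with no pair inside one Wick product, of the product of the covariances.

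\begin{lemma}\label{lem:wick}
For diagrams $\Gamma_1,\dots,\Gamma_q$ with the same roots, $\E_0\prod_jZ_{\Gamma_j}[\bi]\to\E\prod_jY_{\Gamma_j}$.
\end{lemma}
\begin{proof}
The entries on root edges are independent of all other entries that occur, and they give the same factor on both sides. Expand the rest over labelings $\phi_1,\dots,\phi_q$. A term vanishes if some free label is used only once. The terms in which every free label is used at least twice, and some label of type $\tau$ at least three times, contribute $O(N_\tau^{-1/2})$.

The other terms match the free vertices in pairs from different diagrams. Each matching is realized by $(1+o(1))\prod_jN_{\Gamma_j}^{1/2}$ tuples of labelings. If $v$ is matched with $v'$, then an entry carrying their label can occur only in their two diagrams. By orthogonality, the term vanishes unless every such entry has the same multiplicity in both. It follows that the matching maps the piece of $v$ isomorphically onto the piece of $v'$. Two pieces isomorphic to $B$ can be matched in $|\mathrm{Aut}\,B|$ ways, and each way contributes $\prod_{e\in B}\mu_e!$. The limit is therefore the sum in Wick's formula.
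\end{proof}

Suppose that a polynomial $Q$ satisfies $Q(Y_{\Gamma_1},\dots,Y_{\Gamma_q})=0$. Then $Q(Z_{\Gamma_1},\dots,Z_{\Gamma_q})$ is a symmetric polynomial array of bounded degree. Its second moment under $\E_0$ tends to zero by Lemma~\ref{lem:wick}, so it is negligible by Lemma~\ref{lem:compare}. In short, \emph{every polynomial identity among the $Y_\Gamma$ holds among the $Z_\Gamma$ up to a negligible array}.

Call $\omega_e$, and $\omega_B$ for anchored $B$, the \emph{basic} variables. Each is equal to some $Y_\Gamma$. For a finite list $\omega$ of them, let $\Omega$ be the list of the corresponding arrays $Z_\Gamma$. The $Y_\Gamma$ with $\Gamma$ anchored form a basis for the polynomials in the basic variables. They all have mean zero, except for the diagram without edges, which gives $1$. So the following statements hold up to negligible arrays.
\begin{enumerate}
\item[(i)] Every element of $\cP$ is a polynomial $Q(\Omega)$.
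\item[(ii)] Every polynomial $Q(\Omega)$ is an element of $\cP$ with constant term $\E Q(\omega)$.
\item[(iii)] $\cP$ is closed under entrywise products.
\end{enumerate}

\subsection{The Four Operations}

An array is tame if, for every $\epsilon>0$, it is within $\epsilon$ of a tame array with probability tending to one. We use this repeatedly.

\paragraph{Operation (a).}
Neither operation increases norms, so it suffices to treat an anchored $Z_\Gamma$. Add an index $p$ of type $\tau$, and split the labelings according to whether they use $p$. Those that do not use it give the anchored diagram with one more, isolated, root. Those that map a free vertex $v$ to $p$ give $N_\tau^{-1/2}Z_{\Gamma'}$, where $v$ has become a root. This is negligible.

Now average over a root of type $\tau$. If the root meets an edge, the result is $N_\tau^{-1/2}Z_{\Gamma'}$, where the root has become free. This is negligible. If the root is isolated, the result is $(1-o(1))Z_{\Gamma'}$, where the root has been deleted, and $\Gamma'$ is anchored.

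In particular, $\avg P$ converges in probability to the constant term of $P\in\cP$. By (iii), $\norm P$ and $\norm{P^2}$ converge too, so tame arrays have bounded norms. By (ii),
\begin{equation}\label{eq:lln}
\avg{Q(\Omega)}\to\E Q(\omega)\quad\text{in probability}
\end{equation}
for every polynomial $Q$. Every subsequence has a further subsequence along which this holds almost surely for all monomials. A Gaussian law is determined by its moments, so \eqref{eq:lln} extends to all continuous $Q$ of polynomial growth.

\paragraph{Operation (b).}
The operation is bilinear, and by Cauchy--Schwarz its result has norm at most $\norm u\norm v$. So it suffices to treat $u,v\in\cP$. By (i) and (a), after adding the missing indices, $u$ and $v$ differ from elements of $\cP$ by negligible symmetric polynomial arrays of bounded degree. For Gaussian polynomials of bounded degree, the $L^4$ norm is at most a constant times the $L^2$ norm \cite[Chapter~5]{Jan97}. These errors therefore remain negligible in the product. Now apply (iii) and average over $\bp$.

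\paragraph{Operation (c).}
First let $F$ be Lipschitz. By (i), we may assume that its arguments are polynomials in some $\Omega$. The result is then $F_1(\Omega)$ for a continuous $F_1$ of polynomial growth. Polynomials are dense in Gaussian $L^2$, so there is a polynomial $Q$ with $\E(F_1-Q)^2(\omega)<\epsilon^2$. By \eqref{eq:lln}, $\norm{F_1(\Omega)-Q(\Omega)}<\epsilon$ with probability tending to one. The claim follows from (ii).

For general $F$, let $u$ be the vector of arguments, and let $P$ be a vector of elements of $\cP$ with $\norm{\,|u-P|\,}\le\epsilon$ with probability tending to one. For $T\ge1$, compose $F$ with the projection onto the ball of radius $2T$, and approximate the result uniformly within $\epsilon$ by a Lipschitz function $F_T$. Then
\[
|F(w)-F_T(w)|\le\epsilon+6C(|w|-T)_+ .
\]
With probability tending to one, $\norm{(|u|-T)_+}\le\epsilon+\norm{\,|P|^2}/T$. For large $T$, the array $F(u)$ is therefore within $(1+12C)\epsilon$ of the tame array $F_T(u)$.

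\paragraph{Operation (d).}
Divide the rows of $A$ into at most $K$ sets, each with at most one row from any block. Within one set, all entries are independent. A standard Gaussian $N\times N'$ matrix has spectral norm above $\sqrt N+\sqrt{N'}+w$ with probability at most $e^{-w^2/2}$. Hence $\norm A_2=O(\sqrt{N_{\tau'}})$ with probability tending to one. The operation multiplies $\norm u$ by at most $\norm A_2/\sqrt{N_{\tau'}}$, so it again suffices to treat an anchored $Z_\Gamma$.

Let $o$ be the root labeled $p$. The labelings that do not use $i$ contribute exactly $Z_{\Gamma^+}[i,\bj]$. Here $\Gamma^+$ is obtained by making $o$ free and joining it to a new root by an $A$-edge. This diagram is anchored.

Next consider the labelings that map a given free vertex $v$ to $i$. Make $v$ a root and $o$ free. The normalization then leaves an extra factor $N_{\tau'}^{-1/2}$. By the Hermite recursion, the factor $A[i,p]$ raises or lowers the multiplicity of the $A$-edge between $v$ and $o$ by one. If $o$ still meets an edge, the term is a constant times $N_{\tau'}^{-1/2}Z_{\Gamma'}$ for a diagram $\Gamma'$, and it is negligible.

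The only other case is that this $A$-edge had multiplicity one, was the only edge at $o$, and has been removed. The sum over $p$ then gives
\[
\frac{N_\tau-O(1)}{\sqrt{N_\tau N_{\tau'}}}\;Z_{\Gamma^-}[i,\bj],
\]
where $\Gamma^-$ is $\Gamma$ with $o$ deleted and $v$ made a root. The coefficient converges by assumption. Every piece of $\Gamma^-$ meets $v$ or one of the roots labeled $\bj$, so $\Gamma^-$ is anchored. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:projection}, all three schemes run the update \eqref{eq:gd} on $M$ points.

\subsection{Choice of the Sources}

By \eqref{eq:regular}, the representation $\ker U$ contains $(1-o(1))d/|H|$ copies of the regular representation. Together with the row space of $U$, they give an invariant orthogonal decomposition $\R^d=V_0\oplus V'$ with $d'=\dim V'=o(d)$. The space $V_0$ has an orthonormal basis that $H$ permutes freely, and $U$ vanishes on $V'$. The schemes do not depend on the choice of an orthonormal input basis, and we use this one on $V_0$.

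Any two admissible matrices $U$ that vanish on $V'$ have isomorphic kernels. They therefore differ by an orthogonal map of $V_0$ that commutes with $H$. This map preserves the laws of $x'$ and $A_1$ and commutes with augmentation. So the laws of $\cL_t$ and $\hat\cL_t$ do not depend on $U$, and we may draw $U$ at random. Take
\[
U=(\tilde U\tilde U^\top)^{-1/2}\tilde U,
\]
where $\tilde U$ is a Gaussian matrix on $V_0$ with the ties $\tilde U_{hc}[hp]=\tilde U_c[p]$. Each of its $k$ rows is a source. The law of large numbers gives $\tilde U\tilde U^\top/d\to I$, so the rows $u_c$ of $\sqrt d\,U$ are tame.

Next we generate $(s,y)$ equivariantly from a standard Gaussian vector $\zeta\in\R^H$. The position $g\in H$ of its largest coordinate is uniform, and it is independent of the value $\zeta_g$. This value has an atomless law, so some measurable map $\Psi_0$ sends it to $\nu$. Put $\Psi(\zeta)=g\cdot\Psi_0(\zeta_g)$. Then $\Psi(\zeta)$ has law $\nu$, and $\Psi(h\zeta)=h\cdot\Psi(\zeta)$ almost surely.

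The types are the coordinates of $V_0$, the $L$ hidden layers, the $M$ training points, and $M$ independent test points. The sources are:
\begin{itemize}
\item the matrices $A_l$, with $A_1$ restricted to $V_0$, and the columns $\Theta_c$ of $\Theta$;
\item the initial vector $a$, the bias noise vectors and the rows $\tilde U_c$;
\item for each of the two sample sets, the coordinates of $\zeta$ and the matrix $X$ whose rows are the $V_0$-components of the vectors $x'$.
\end{itemize}
Since $U$ is equivariant, acting by $h$ on $(\zeta,x')$ acts by $h$ on the sample \eqref{eq:data}. In scheme (F), only $\tilde U$ is tied. In scheme (A), the training sources are tied as well. In scheme (E), so are the sources of the network. Each tie moves all indices by one element of $H$, and all the actions are free. The three laws are therefore $|H|$-tied.

The arrays $s_c[i]$ and $y[i]$ are tame. To see this, approximate each coordinate of $\Psi$ by a polynomial in Gaussian $L^2$, and apply the law of large numbers over the independent samples or orbits. A polynomial in $\zeta[i]$ belongs to $\cP$.

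\subsection{Induction over the Computation}

Assume for now that $V'=0$ and that $\sigma'$ is bounded and continuous. Write
\[
W_1=w/\sqrt d,\qquad W_l=A_l/\sqrt n+D_l/n\quad(l\ge2),
\]
and $x_i=x_i'+U^\top q[i]$, where
\[
q_c[i]=s_c[i]-d^{-1/2}\sum_pX[i,p]\,u_c[p].
\]
By Lemma~\ref{lem:closure}, the arrays $q_c$ are tame. So are the initial values of $a$, $b_l$, $D_l=0$ and $w[j,p]=A_1[j,p]+\vartheta\sum_c\Theta_c[j]u_c[p]$.

Suppose that the parameters $w,D_l,b_l,a$ are tame at some step. On either sample set, the forward pass is
\begin{align*}
z_1[j,i]&=d^{-1/2}\sum_pX[i,p]\,w[j,p]+\sum_c\avg{w[j,p]\,u_c[p]}_p\,q_c[i]+b_1[j],\\
z_l[j,i]&=n^{-1/2}\sum_{p}A_l[j,p]\,\sigma(z_{l-1}[p,i])+\avg{D_l[j,p]\,\sigma(z_{l-1}[p,i])}_p+b_l[j],\\
f[i]&=\avg{a[j]\,\sigma(z_L[j,i])}_j .
\end{align*}
All these arrays are tame by Lemma~\ref{lem:closure}. Operation (d) is used only with $X$ and with the square matrices $A_2,\dots,A_L$. This is why no relation between $n$ and $d$ is needed.

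In the backward pass, $r$ and $\sigma'(z_l)$ are bounded and tame. The entrywise product of a bounded tame array and a tame array is tame: apply (c) to the product in which the first factor is clipped to its range. Multiplication by $W_l^\top$ is the sum of operations (d) and (b). So every $\delta_l$ is tame. The updates are
\begin{align*}
\Delta w[j,p]&=-\eta\sqrt{d/M}\;M^{-1/2}\sum_iX[i,p]\,\delta_1[j,i]-\eta\sum_c\avg{\delta_1[j,i]\,q_c[i]}_i\,u_c[p],\\
\Delta D_l[j,p]&=-\eta\avg{\delta_l[j,i]\,\sigma(z_{l-1}[p,i])}_i,\\
\Delta a[j]&=-\eta\avg{r[i]\,\sigma(z_L[j,i])}_i,\qquad
\Delta b_l[j]=-\eta\avg{\delta_l[j,i]}_i+\kappa\,\xi^t_l[j].
\end{align*}
Since $d/M$ converges, they are tame as well. This completes the induction.

\subsection{The ReLU}

Let $\sigma$ be the ReLU and $\kappa>0$. Only the tameness of $\sigma'(z_l)$ needs a new argument. At every step, $z_l[j,i]$ is the sum of the latest bias noise $\kappa\,\xi_l[j]$ and a term independent of it. Hence $\mathbb P(|z_l[j,i]|\le2\epsilon)\le2\epsilon/\kappa$.

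Let $\lambda:\R\to[0,1]$ be continuous, equal to $1$ on $[-\epsilon,\epsilon]$ and equal to $0$ outside $[-2\epsilon,2\epsilon]$. The scalar $\avg{\lambda(z_l)}$ is tame, so it converges to a constant. It is bounded, with expectation at most $2\epsilon/\kappa$, so this constant is at most $2\epsilon/\kappa$. Let $F:\R\to[0,1]$ be continuous and equal to $\sigma'$ outside $[-\epsilon,\epsilon]$. Then $F(z_l)$ is tame, and
\[
\norm{\sigma'(z_l)-F(z_l)}^2\le\avg{\lambda(z_l)}.
\]
Since $\epsilon$ is arbitrary, $\sigma'(z_l)$ is tame.

\subsection{The Remainder $V'$}

Replacing $\dim V_0$ by $d$ changes the formulas above by factors that tend to one. The only other effect of $V'$ is an additional term $W'X'^\top$ in $z_1$, where $W'$ and $X'$ are the $V'$-components of $W_1$ and of the inputs. We show, within the same induction, that this term tends to zero.

For either sample set, $X'$ is a stack of at most $|H|$ standard Gaussian matrices. So $\norm{X'}_2\le C\sqrt M$ with probability tending to one, and then $\norm{W'X'^\top}\le C\norm{W'}_F/\sqrt n$. Initially $\E\norm{W'}_F^2/n=d'/d\to0$. Each earlier step has added $-\eta\,\delta_1X'/M$ to $W'$, where $X'$ refers to the training set and $\delta_1$ is tame. Choose $P\in\cP$ within $\epsilon$ of $\delta_1$. With probability tending to one,
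\[
\frac{\norm{\delta_1X'}_F}{M\sqrt n}\le C\epsilon+\frac{\norm{PX'}_F}{M\sqrt n}.
\]
The array $P$ is a function of the sources, which are independent of $X'$. Rows of $X'$ in different blocks are independent and centered. Cauchy--Schwarz within each block gives
\[
\E\left[\frac{\norm{PX'}_F^2}{M^2n}\;\middle|\;P\right]\le\frac{|H|\,d'}{M}\,\norm P^2,
\]
which tends to zero in probability. As $\epsilon$ is arbitrary, $\norm{W'}_F/\sqrt n\to0$, and $z_1$ remains tame.

\subsection{Identification of the Limit}

On either sample set, the scalar $\avg{\chi(f_t,y)}$ is tame. It therefore converges in probability to one constant, common to the three schemes. On the training set this scalar is $\hat\cL_t$; in scheme (E) this uses the invariance of $f_t$. On the test set it is, conditionally on the training run and on $U$, an average of $M$ independent bounded variables with mean $\cL_t$. So $\cL_t$ has the same limit.

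Each of the two limits is a positive linear functional of $\chi$ that maps $1$ to $1$. It is tight, because $\norm{f_t}$ and $\norm y$ are bounded in probability. It is thus given by a probability law, $\pi_{t,\alpha}$ or $\hat\pi_{t,\alpha}$.

Finally, by rotation invariance, the law of the losses in scheme (F) depends only on $\nu$, the hyperparameters and $(d,n,M)$. The argument above, applied to the trivial group, shows that these losses converge along every sequence with $d,n\to\infty$ and $M/d\to\alpha$. Interlacing two such sequences shows that they have the same limit. Hence the limit depends on the sizes only through $\alpha$, and not otherwise on $H$, $\rho_0$ or $U$. \qed

\end{document}
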